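# A Short Proof for Multiple-policy High-confidence Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann, Ghavamzadeh and Marinov (2023) showed that $K$ policies can be evaluated from coupled rollouts at a cost governed by their expected disagreement. They proved this for a sampling oracle, and then for a learner that can only run episodes. We give a short, self-contained proof of both guarantees. The oracle result follows from two substitutions into one elementary tail bound. The episodic result follows from a single inequality: at every state, the probability that a target policy visits it, times the mean cost of reaching it, is at most logarithmic. This inequality controls both the cost and the bias of the oracle, so the hold-out sample, doubling schedule, stopping test and set of good states in the original argument can all be removed.

## 1 INTRODUCTION

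Running a policy repeatedly and averaging its rewards is the most direct way to estimate its return. With $K$ candidate policies, this takes $K$ times as many samples, even if the candidates almost always act alike. Dann et al. (2023) avoid the waste by rolling out all policies together, so that policies that take the same action in the same state share one sampled transition.

Their main result (Theorems 3 and 5 and Corollary 6 of that paper) assumes an oracle that supplies transitions on request. It says that the resulting confidence intervals are valid and that the number of requests scales with the *expected disagreement* of the policies. Their Theorem 11 carries the guarantee over to a learner that has to reach each requested state by running episodes. That step accounts for most of the technical work.

We reprove all of these statements without importing any concentration theorem. For the oracle result we keep the algorithm and its full generality. The original proof is already short, and our gain is one of economy: a single three-line lemma replaces the Azuma–Hoeffding inequality, Bernstein's inequality, a variance estimate and an AM–GM step.

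For the episodic result the argument changes. The original proof learns a set of well-visited states, certifies that the policies seldom leave it, and bounds the cost of sampling inside it. We instead attempt every request and give up after $m$ episodes. Bias then arises only from abandoned requests. Each of these costs $m$ episodes, so *a bound on the mean cost is already a bound on the bias*. The cost bound itself takes one line once $m$ is also the length of the preprocessing run.

## 2 PRELIMINARIES AND NOTATIONS

**Notations:** We write $[K]=\{1,\dots,K\}$. Logarithms are natural unless a base is shown.

The environment is an MDP with $S$ states arranged in layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. The unknown kernel $P$ leads from each layer to the next, and from the last layer to a terminal state $s_\perp$. As in the algorithms of Dann et al. (2023), the rewards $r(s,a)\in[0,1]$ are known and the target policies $\pi_1,\dots,\pi_K$ are deterministic. Let $v_k$ be the expected total reward of $\pi_k$, let $d_k(s)$ be the probability that an episode of $\pi_k$ visits $s$, and put $d^{\max}(s)=\max_k d_k(s)$.

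We need one tail bound. It is standard, and its proof is the usual exponential-moment argument (compare Beygelzimer et al., 2011, Theorem 1).

**Lemma 1.** *Let $X$ be a finite sum of independent random variables with values in $[0,b]$, and let $\mu=\mathbb E X$. For $\lambda\in(0,1]$ and $\ell>0$, each of the two inequalities*

$$\pm(X-\mu)\le\lambda\mu+b\ell/\lambda \tag{1}$$

*fails with probability at most $e^{-\ell}$.*

*Proof.* Rescale so that $b=1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, and $Y^2\le Y$ for each summand $Y$,

$$\mathbb E e^{\pm\lambda Y}\le1+(\pm\lambda+\lambda^2)\mathbb EY\le e^{(\pm\lambda+\lambda^2)\mathbb EY}.$$

Multiplying over the summands gives $\mathbb E\,e^{\pm\lambda(X-\mu)-\lambda^2\mu}\le1$. By Markov's inequality, the exponent exceeds $\ell$ with probability at most $e^{-\ell}$. □

The upper sign with $\lambda=1$ and the lower sign with $\lambda=1/2$ give, respectively,

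$$X\le2\mu+b\ell\qquad\text{and}\qquad\mu\le2X+4b\ell. \tag{2}$$

## 3 PROBLEM SETTING & EXISTING APPROACHES

Given $\epsilon\in(0,H]$ and $\delta\in(0,1)$, the learner must output intervals of length $O(\epsilon)$ that contain $v_1,\dots,v_K$ simultaneously with probability at least $1-\delta$. For $\epsilon>H$, the interval $[0,H]$ answers the question without any samples.

### 3.1 Coupled Rollouts

The coupled sampler, the oracle abstraction and the expected disagreement are due to Dann et al. (2023), who build on Ng and Jordan (2000) and Wang et al. (2020). We also take from them the idea of reaching a state by rerunning its most frequent visitor for a limited number of episodes.

Their episodic analysis rests on six lemmas (13–18). These establish that preprocessing terminates, that the good set is rarely left, that occupancies in it are estimated within constant factors, that those occupancies are bounded below, that the bias is small, and that each call ends quickly. Lemma 7 and display (6) below take the place of all six.

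### 3.2 Other Approaches

Chen et al. (2025) obtain a different instance-dependent bound by importance weighting. Their analysis involves an optimized sampling distribution, stochastic gradient estimates of density ratios, and a median-of-means step. Their first phase estimates occupancies coarsely from a sample of fixed size, and our preprocessing uses the same device. Russo and Pacchiano (2025) give asymptotic guarantees for discounted MDPs, and Dragazis et al. (2026) treat linear contextual bandits. We know of no proof of the disagreement bounds other than the original one.

## 4 POLICY EVALUATION WITH A SAMPLING ORACLE

Algorithm 1 is the procedure of Dann et al. (2023, Algorithms 1 and 2), with an explicit constant in the number of rounds.

> **Algorithm 1: Evaluation by coupled rollouts**
>
> **Input:** target policies, an oracle $\mathcal O$ with bias at most $\beta$, and parameters $\epsilon,\delta$.
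>
> 1. Set $n=\lceil4H^2\log(6K/\delta)/\epsilon^2\rceil$.
> 2. In each of $n$ rounds, place all policies at $s_1$ and do the following for $h=1,\dots,H$.
>    - Group the policies in layer $h$ by their current state-action pair.
>    - Call $\mathcal O$ once for each group, at its pair $(s,a)$.
>    - Each member of the group collects $r(s,a)$ and moves to the returned state. If that state is $s_\perp$, its trajectory ends.
> 3. Let $\hat v_k$ be the total reward of $\pi_k$ divided by $n$. Return the intervals $\mathcal I_k=[\hat v_k-\epsilon-\beta,\ \hat v_k+\epsilon+\beta]$.

**Definition 2.** *A sampling oracle $\mathcal O$ answers a call at $(s,a)$ with a successor, which is a state of the next layer or $s_\perp$, and a cost in $[0,c_{\max}]$. The answer is drawn afresh from a law that depends only on $(s,a)$. Let $v_k^{\mathcal O}$ be the expected total reward of $\pi_k$ when its transitions come from $\mathcal O$. The bias of $\mathcal O$ is $\max_k|v_k^{\mathcal O}-v_k|$.*

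A generative model is the oracle that samples from $P(\cdot\mid s,a)$ at unit cost. Its bias is zero.

### 4.1 Theoretical Analysis

The rounds are independent and identically distributed. We apply Lemma 1 first to their rewards and then to their costs.

**Theorem 3.** *With probability at least $1-\delta/3$, we have $v_k\in\mathcal I_k$ for all $k\in[K]$.*

*Proof.* Every move of $\pi_k$ is the answer to a fresh call at its current pair, whichever other policies share that call. Hence $n\hat v_k$ is a sum of $n$ independent variables in $[0,H]$, each with mean $v_k^{\mathcal O}\le H$. Take $\lambda=\epsilon/(2H)$ and $\ell=\log(6K/\delta)$ in (1). Except with probability $2Ke^{-\ell}=\delta/3$,

$$|\hat v_k-v_k^{\mathcal O}|\le\frac\epsilon2+\frac{2H^2\ell}{\epsilon n}\le\epsilon\qquad\text{for all }k.$$

Finally, $|v_k^{\mathcal O}-v_k|\le\beta$. □

**Definition 4.** *Let $Q$ be the random set of pairs at which the oracle is called in one round. The expected disagreement is $\mathcal D=\mathbb E|Q|$.*

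This is the quantity denoted $\mathcal D(\mathcal K^1)$ by Dann et al. (2023).

**Theorem 5.** *Let $\Gamma$ be the mean cost of a round. With probability at least $1-\delta/3$, the total cost of Algorithm 1 is at most*

$$2n\Gamma+KHc_{\max}\log(3/\delta).$$

*Likewise, with probability at least $1-\delta/3$, the number of calls is at most*

$$2n\mathcal D+KH\log\frac3\delta=O\!\left(\frac{H^2\mathcal D}{\epsilon^2}\log\frac{6K}{\delta}+KH\log\frac3\delta\right). \tag{3}$$

*Proof.* A round makes at most $KH$ calls. Apply the first inequality of (2) with $b=KHc_{\max}$ and $\ell=\log(3/\delta)$. For (3), charge one unit per call. □

A union bound gives the following.

**Corollary 6.** *With a generative model, Algorithm 1 returns intervals of length $2\epsilon$. With probability at least $1-\delta$, they contain all $K$ returns and the number of samples is bounded by (3).*

### 4.2 Discussion on the Horizon Factor

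Theorem 5 and Corollary 6 of Dann et al. (2023) are printed without the factor $H^2$ in (3). Their proof does produce it, since its last step substitutes $n=\Theta(H^2\log(K/\delta)/\epsilon^2)$ into a multiple of $n\mathcal D$. The factor cannot be dropped: for $K=1$ and a generative model, the algorithm makes exactly $nH=n\mathcal D$ calls. Thus (3) is their result with this misprint corrected.

If the total reward of every trajectory is at most $1$, the proof of Theorem 3 works with $1$ in place of $H$ (for $\epsilon\le1$). The factor $H^2$ can then be omitted from $n$, and the printed formula results.

## 5 SAMPLING ORACLE FROM EPISODES ALONE

Now suppose that the learner can only run episodes from $s_1$. The cost of a call is the number of episodes it uses. Algorithm 2 implements an oracle in this setting, with the same integer $m$ as the length of preprocessing and as the time limit.

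> **Algorithm 2: Episodic oracle**
>
> **Parameters:** $\ell=\log(6SK/\delta)$ and $m=\lceil40SH\ell/\epsilon\rceil$.
>
> **Preprocessing:** Run each $\pi_k$ for $m$ episodes, and let $w_k(s)$ be the number that visit $s$. For every state $s$, choose $g(s)\in\arg\max_k w_k(s)$, breaking ties arbitrarily.
>
> **Call at $(s,a)$:** Run fresh episodes of $\pi_{g(s)}$ until one reaches $s$. Then play $a$ and return the next state. If $m$ episodes all miss $s$, *time out* and return $s_\perp$.

Given $g$, this is a sampling oracle with $c_{\max}=m$. Let $c(s)$ be the mean cost of a call at state $s$. The cost is a geometric waiting time truncated at $m$, so

$$c(s)\le m\qquad\text{and}\qquad d_{g(s)}(s)\,c(s)\le1. \tag{4}$$

**Lemma 7.** *With probability at least $1-\delta/3$ over the preprocessing,*

$$d^{\max}(s)\,c(s)\le10\ell\qquad\text{for every state }s. \tag{5}$$

*Proof.* Except with probability $2SKe^{-\ell}=\delta/3$, every binomial count $w_k(s)$ satisfies both inequalities of (2) with $b=1$. Then, for all $k$ and $s$,

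$$m\,d_k(s)\le2w_k(s)+4\ell\le2w_{g(s)}(s)+4\ell\le4m\,d_{g(s)}(s)+6\ell.$$

Multiply by $c(s)/m$ and use (4) to get $d_k(s)c(s)\le4+6\ell\le10\ell$. □

The complexity measure in Theorem 11 of Dann et al. (2023) is

$$\mathcal C=\mathbb E\Bigg[\sum_{(s,a)\in Q}\frac1{d^{\max}(s)}\Bigg],$$

where the expectation is over one round with the oracle in use. States with $d^{\max}(s)=0$ are almost surely never queried.

**Theorem 8.** *Run Algorithm 1 with accuracy $\epsilon/4$, with $\beta=\epsilon/4$, and with the oracle of Algorithm 2. The intervals have length $\epsilon$. With probability at least $1-\delta$, they contain all $K$ returns and the number of episodes, preprocessing included, is*

$$O\!\left(\left(\frac{H^2}{\epsilon^2}\,\mathcal C+\frac{SH^2K}{\epsilon}\right)\log^2\frac{6SK}{\delta}\right).$$

*Proof.* Condition on a preprocessing outcome that satisfies (5).

*Bias.* A timeout costs $m$, so a call at $s$ times out with probability $f(s)\le c(s)/m$. Given no timeout, the successor has law $P(\cdot\mid s,a)$ by the Markov property. An oracle trajectory of $\pi_k$ is therefore distributed as a true trajectory that is cut, independently at each visited state $s$, with probability $f(s)$. A cut changes the total reward by at most $H$. By a union bound and (5),

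$$|v_k^{\mathcal O}-v_k|\le H\sum_s d_k(s)f(s)\le\frac Hm\sum_s d^{\max}(s)\,c(s)\le\frac{10SH\ell}{m}\le\frac\epsilon4. \tag{6}$$

Thus Theorem 3 gives coverage.

*Cost.* Whether a pair is queried is settled before its call is made. Hence, by (5) again,

$$\Gamma=\mathbb E\sum_{(s,a)\in Q}c(s)\le10\ell\,\mathcal C.$$

By Theorem 5, the number of episodes is at most

$$Km+20\ell n\,\mathcal C+KHm\log(3/\delta).$$

Substitute $n=O(H^2\ell/\epsilon^2)$ and $m=O(SH\ell/\epsilon)$. Lemma 7, Theorem 3 and Theorem 5 each fail with probability at most $\delta/3$. □

This is the guarantee of Theorem 11 of Dann et al. (2023), including its lower-order term. It remains true if $\mathcal C$ is computed under a generative model. To see this, draw a true successor for every pair at the start of the round. Timeouts then only shorten the trajectories, so they can only remove pairs from $Q$.

Rare states need no separate treatment. If preprocessing never sees $s$, then $g(s)$ is arbitrary and every call at $s$ may time out. But on the event used in the proof of Lemma 7, such a state has $d^{\max}(s)\le4\ell/m$, so even a cost of $m$ is within the allowance (5).

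Theorem 8 uses a simpler preprocessing routine than the original, which has the practical advantage that it may stop early on easy instances. Appendix A derives the same bound for the original routine. Nothing above depends on that appendix.

## 6 CONCLUSION

The oracle guarantee of Dann et al. (2023) is one tail bound applied to the reward and to the cost of a round. Their episodic guarantee needs in addition only inequality (5), because the bias of an oracle with a time limit is controlled by its mean cost. We have not treated their Theorem 12, a separate refinement that uses reward-free exploration to find reaching policies outside the target set.

## A The Bound of Section 5 for the Original Preprocessing

The routine of Dann et al. (2023, Algorithms 3 and 4) has parameters $\eta$ and $\ell$ and a time limit $m$. It first draws $N=\lceil10\ell/\eta\rceil$ hold-out episodes per policy. In phase $i=0,1,\dots$, it computes $w_k$ and $g$ from $2^i$ fresh episodes per policy and sets

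$$\mathcal G=\{s:\max_k w_k(s)\ge2\ell\}.$$

It stops once $\max_k\tau_k\le10\ell/3$, where $\tau_k$ counts the hold-out episodes of $\pi_k$ that visit a state outside $\mathcal G$. The oracle acts as in Algorithm 2 on $\mathcal G$, and returns $s_\perp$ at no cost elsewhere.

Take $\eta=\epsilon/(16H)$, $m=\lceil128SH/\epsilon\rceil$ and $I=\lceil\log_2(80S\ell/\eta)\rceil$. Choose $\ell\ge1$ so that

$$2K(S+1)(I+1)e^{-\ell}\le\delta/3.$$

Some $\ell=O(\log(2SKH/(\epsilon\delta)))$ does this. The original pseudocode lists a smaller $\ell$, but its union bounds over states and policies also require $\ell\ge\log(SK/\delta)$.

**Proposition 9.** *Theorem 8 also holds for this oracle, with $\log^2(6SK/\delta)$ replaced by $\ell$.*

*Proof.* We condense the original Lemmas 13–15 using (2), and then conclude as in Theorem 8.

Draw the data of all phases $0,\dots,I$ in advance. In each phase, let $p_k$ be the probability that an episode of $\pi_k$ visits a state outside $\mathcal G$. Every $w_k(s)$ is binomial, and given $\mathcal G$, the count $\tau_k$ is binomial with mean $Np_k$. So, with probability at least $1-\delta/3$, all these counts satisfy (2). Assume that they do.

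In phase $I$, every $s\notin\mathcal G$ has $2^Id_k(s)\le8\ell$, so $p_k\le8S\ell/2^I\le\eta/10$. Since $N\le11\ell/\eta$,

$$\tau_k\le2Np_k+\ell\le3.2\,\ell<10\ell/3.$$

The routine therefore stops in some phase $i\le I$, having used $O(SHK\ell/\epsilon)$ episodes.

In that phase, $p_k\le(2\tau_k+4\ell)/N\le2\eta$. For $s\in\mathcal G$, put $W=w_{g(s)}(s)\ge2\ell$. Then (2) gives

$$2^id^{\max}(s)\le4W\qquad\text{and}\qquad W\le4\cdot2^id_{g(s)}(s).$$

By (4), $d^{\max}(s)c(s)\le16$. This also holds outside $\mathcal G$, where $c(s)=0$.

A trajectory is now cut either by leaving $\mathcal G$ or by a timeout. As in (6), the bias is at most $H(2\eta+16S/m)\le\epsilon/4$. Also $\Gamma\le16\,\mathcal C$. Theorems 3 and 5 complete the proof. □
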